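# Agnostic Single-Neuron Regression at the Minimax Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting one neuron $\sigma(\langle w,x\rangle)$ by least squares is among the simplest non-convex learning problems. With arbitrary labels, exhaustive search achieves regret $O(d\log T)$. Known polynomial-time methods for the sigmoid either lose a multiplicative factor in the loss or converge at a rate whose exponent deteriorates with the norm of the weights. We close this gap. For bounded inputs and weights, and every twice continuously differentiable link with positive derivative, we give a deterministic polynomial-time forecaster whose regret on every sequence is of the minimax order in both $d$ and $T$. The link may also be unknown. If it is $s$-Hölder with $s>2$ and its slope is bounded below, the regret grows by $O(T^{1/(2s+1)})$, which is again optimal. The threshold $s=2$ is sharp. For $s<2$, regret $\mathrm{poly}(d)\,T^{1-\delta}$ in polynomial time would solve learning parity with noise. The forecaster is improper, and its regret constant grows quickly with the conditioning of the link. Under the same hardness assumption, that growth cannot be polynomial for unknown links.

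## 1 Introduction

A single neuron, or single-index model, predicts a label by applying an increasing link to a linear function of the input. If the conditional mean of the label has this form, simple iterative methods learn it efficiently (Kalai and Sastry, 2009; Kakade et al., 2011). Our concern is the agnostic case, in which nothing is assumed about the labels and the squared loss can have exponentially many local minima (Auer et al., 1995). Existing treatments aggregate over a cover of exponential size (Gaïffas and Lecué, 2007), accept a multiple of the optimal loss (Frei et al., 2020; Gollakota et al., 2023), or replace the link by a polynomial whose degree grows with the target accuracy (Shalev-Shwartz et al., 2011).

Can the optimal statistical rate be attained in polynomial time? To our knowledge this was open for the sigmoid, where even regret $O(\sqrt T)$ was not known to be efficiently attainable once the weight norm is a large constant. We show that it can. Our strategy is to expand the link around the learner's own forecast. The curvature of the loss then absorbs the approximation error, and a polynomial of *fixed* degree suffices at every horizon.

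**Contributions.**

- *Logarithmic regret for a known link* (Theorem 1). Every $C^2$ link with positive derivative admits regret $O(\min\{d\log T,\sqrt T\})$ in polynomial time. For the sigmoid with weights of norm $B$, excess risk $\varepsilon$ requires $e^{O(B\log B)}\min\{\varepsilon^{-2},(d/\varepsilon)\log(1/\varepsilon)\}$ samples (Corollary 1). The best efficient bound we know of is $(B/\varepsilon)^{O(B)}$.
- *The nonparametric rate for an unknown link* (Theorem 2). For $s$-Hölder links with $s>2$ and slope bounded below, the additional regret is $O(T^{1/(2s+1)})$. Uniform polynomial approximation gives only $O(T/\log^sT)$ here. Both theorems are optimal in $d$ and $T$ (Proposition 1).
- *A sharp smoothness threshold* (Theorem 3). Under standard assumptions on noisy parities, a guarantee of the form of Theorem 2 is possible exactly when $s>2$.

The forecaster combines three existing tools: defensive forecasting (Vovk et al., 2005; Vovk, 2007), the log-determinant potential of online linear regression (Vovk, 2001; Azoury and Warmuth, 2001), and the kernel of Shalev-Shwartz et al. (2011). The resulting Lemma 1 is a deterministic counterpart of self-normalized martingale bounds (Abbasi-Yadkori et al., 2011). Our contribution is the factorization of Section 3.1 and the potential built around it.

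**Notation.** In round $t=1,\dots,T$, with $T\ge2$, the learner sees $x_t$ in the Euclidean unit ball of $\mathbb R^d$, forecasts $p_t\in[0,1]$, and then sees $y_t\in[0,1]$. Its regret against a class $\mathcal F$ is
$$\mathrm{Reg}(\mathcal F):=\sum_{t=1}^T(p_t-y_t)^2-\inf_{f\in\mathcal F}\sum_{t=1}^T(f(x_t)-y_t)^2 .$$
A link is a function $\sigma:[-1,1]\to[0,1]$, and $\mathcal F_\sigma:=\{x\mapsto\sigma(\langle w,x\rangle):\|w\|\le1\}$. A bound $B$ on the weights is absorbed into the link, as in the sigmoid $\sigma_B(a):=1/(1+e^{-Ba})$.

For $s>1$ and $\ell=\lceil s\rceil-1$, the $C^s$ norm is the largest of the sup norms of the derivatives of orders $0,\dots,\ell$ and the $(s-\ell)$-Hölder seminorm of the $\ell$th derivative. The class $\mathcal F(s,L)$ is the union of $\mathcal F_\sigma$ over all links with $\|\sigma\|_{C^s}\le L$ and $\sigma'\ge1/L$. Finally,
$$d_T:=\min\{d,\lfloor\sqrt T\rfloor\},\qquad \rho:=d_T\log(1+T/d_T^2)\le\min\{d\log(1+T/d),\sqrt T\}.$$
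Running times count arithmetic operations. An evaluation of an elementary function, or of the inverse of a known link, counts as one operation.

## 2 Background and related work

The statistical side of the problem is well understood. Exponential weights over a grid of weight vectors has regret $O(d\log T)$ and takes time $T^{O(d)}$. Rakhlin and Sridharan (2014) determine minimax rates for online regression in terms of sequential entropy. In the well-specified model with an unknown link, Gaïffas and Lecué (2007) obtain the one-dimensional nonparametric rate by aggregating over a lattice on the sphere. For the *convex* logistic loss, efficient logarithmic regret is known (Foster et al., 2018; Di Gennaro et al., 2026). For the squared loss it is known when the model is well specified (Foster and Rakhlin, 2020).

With arbitrary labels, minimizing the squared loss of a sigmoid neuron is NP-hard (Šíma, 2002). Much work therefore aims for loss $C\cdot\mathrm{OPT}+\varepsilon$, often under assumptions on the inputs. This has been done for known links (Frei et al., 2020; Diakonikolas et al., 2022b) and for unknown ones (Gollakota et al., 2023; Zarifis et al., 2024). A factor $C>1$ corresponds to linear regret. The lower bounds for improper learning of sigmoids (Goel et al., 2020; Diakonikolas et al., 2022a) let $\|w\|\|x\|$ grow with the dimension, so they do not conflict with our results.

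The closest algorithm that attains $\mathrm{OPT}+\varepsilon$ is the kernel method of Shalev-Shwartz et al. (2011), extended to other links and losses by Goel et al. (2017). It approximates the link uniformly to accuracy $\varepsilon$ and pays exponentially in the degree. Its cost is $(B/\varepsilon)^{O(B)}$ for the sigmoid and $\exp(O(\varepsilon^{-1/s}))$ for $s$-Hölder links.

The closest technique comes from omniprediction. Gopalan et al. (2023) show that making the residuals uncorrelated with $\langle w,x\rangle-\sigma^{-1}(p)$ controls the convex *matching* loss of $\sigma$. Gollakota et al. (2023) and Hu et al. (2025) develop this for single-index models, where the passage to the squared loss costs a multiplicative factor. We use the same linear expression, multiplied by a kernel function that removes this factor. Dwork et al. (2025) use kernel defensive forecasting for omniprediction at rate $\sqrt T$. Liu et al. (2026) obtain regret logarithmic in the size of a finite class for mixable losses, but here that class would be an exponentially large cover.

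## 3 Our forecaster

### 3.1 Expanding at the forecast

Fix a comparator $f(x)=\sigma(\langle w,x\rangle)$ and write $\Delta=f(x)-p$. The regret of one round is
$$(p-y)^2-(f(x)-y)^2=2(y-p)\Delta-\Delta^2. \tag{1}$$
Because of the last term, it is enough to approximate $\Delta$ with error $\Delta^2/4$.

Now $\Delta$ is the product of $D=\langle w,x\rangle-\sigma^{-1}(p)$ and the slope of a chord of $\sigma$. The factor $D$ is linear in the pair $(w,\sigma^{-1})$, even when the link is unknown, and $|D|$ is comparable to $|\Delta|$. We keep the first-order term of Taylor's formula at $\sigma^{-1}(p)$ exactly, and we replace $\sigma''$ in the remainder by a polynomial of constant accuracy. This gives $\Delta\approx D\,h(x,p)$ within the permitted error.

The function $h$ has norm independent of $d$ and $T$ in the reproducing kernel Hilbert space $\mathcal H$ of
$$k\big((x,p),(x',p')\big):=\frac{1+\min\{p,p'\}}{2}\cdot\frac1{2-\langle x,x'\rangle}.$$
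It remains to make the residuals nearly uncorrelated with all products $Dh$, at a scale set by $\sum_tD_t^2$. Algorithm 1 does this by solving one scalar equation per round.

> **Algorithm 1: Self-normalized defensive forecaster**
>
> **Require:** horizon $T$; interval $I=[p_-,p_+]\subseteq[0,1]$; Lipschitz vector-valued map $\psi$ on $I$.
>
> Let $u(x,p):=(x/\sqrt{d_T},\ \psi(p))$, and let $V_0$ be the identity matrix. For $t=1,\dots,T$:
>
> 1. Receive $x_t$ and define
> $$S_t(p):=\sum_{i<t}r_i\,k\big((x_i,p_i),(x_t,p)\big)\,u_i^\top V_{t-1}^{-1}u(x_t,p).$$
> 2. If $S_t(p_+)\ge0$, forecast $p_t=p_+$. Otherwise, if $S_t(p_-)\le0$, forecast $p_t=p_-$. Otherwise, find by bisection a forecast $p_t\in I$ with $|S_t(p_t)|\le1/T$.
> 3. Receive $y_t$. Set $r_t=0$ if $y_t>p_t=p_+$ or $y_t<p_t=p_-$, and set $r_t=y_t-p_t$ otherwise.
> 4. Set $u_t=u(x_t,p_t)$ and $V_t=V_{t-1}+u_tu_t^\top$.

### 3.2 Representing the inverse link

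When the link is known, we take
$$I=[\sigma(-1),\sigma(1)],\qquad\psi(p)=\sigma^{-1}(p). \tag{2}$$
When it is unknown, we take $I=[0,1]$ and weighted Fourier features. With $m:=T^{1/(2s+1)}$, these are
$$\psi(p)=\big(1,\ (\sqrt{v_j}\cos jp,\ \sqrt{v_j}\sin jp)_{j=1}^T\big),\qquad v_j:=\frac1T\max\Big\{\Big(\frac mj\Big)^{2s+1},\Big(\frac mj\Big)^2\Big\}. \tag{3}$$
This choice requires $s$ but not $L$.

## 4 Our guarantees

**Theorem 1.** *Let $\sigma$ be a $C^2$ link with $\sigma'\ge1/\kappa>0$. Algorithm 1 with the features (2) uses $O(d(d+T)\log(\kappa T))$ operations per round, and on every sequence*
$$\mathrm{Reg}(\mathcal F_\sigma)\le C_\sigma\,\rho,$$
*where $C_\sigma$ depends only on $\sigma$. For the sigmoid $\sigma_B$ with $B\ge2$, one can take $C_\sigma=e^{O(B\log B)}$.*

**Theorem 2.** *Let $s>2$. Algorithm 1 with the features (3) uses $O((d+T)^2\log T)$ operations per round. For every $L\ge2$ and every sequence,*
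$$\mathrm{Reg}(\mathcal F(s,L))\le \exp(L^{c})\,\big(\rho+T^{1/(2s+1)}\big),$$
*where $c$ depends only on $s$.*

The proofs are in Appendix C. Lemma 1 bounds the correlation of the residuals with the products $Dh$, and Lemma 2 turns this into a regret bound. Lemma 3 constructs $h$. The constant for the sigmoid comes from Lemma 4, which gives a polynomial approximation that is most accurate where the link is flattest.

Unlimited computation would not improve either rate.

**Proposition 1.** *For every link as in Theorem 1, every forecaster has worst-case expected regret $\Omega_\sigma(\rho)$ against $\mathcal F_\sigma$. For $s>1$ and $L\ge8$, every forecaster has worst-case expected regret $\Omega_s(\rho+T^{1/(2s+1)})$ against $\mathcal F(s,L)$.*

The regret bounds also give distribution-free agnostic learners.

**Corollary 1.** *Given $T$ independent samples from any distribution on the unit ball times $[0,1]$, one can construct and evaluate in polynomial time a predictor $\bar p$ such that*
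$$\mathbb E(\bar p(X)-Y)^2-\inf_{f\in\mathcal F}\mathbb E(f(X)-Y)^2$$
*is at most $1/T$ times the bound of Theorem 1 for $\mathcal F=\mathcal F_\sigma$, or of Theorem 2 for $\mathcal F=\mathcal F(s,L)$. For $\sigma_B$ and $\varepsilon\le1/2$, a sample of size $e^{O(B\log B)}\min\{\varepsilon^{-2},(d/\varepsilon)\log(1/\varepsilon)\}$ makes this at most $\varepsilon$.*

We turn to the role of smoothness. A *noisy parity sample* with secret $\varsigma\in\{0,1\}^n$ is a pair $(\xi,y)$ in which $\xi$ is uniform on $\{0,1\}^n$ and $y$ is $\langle\xi,\varsigma\rangle\bmod2$, flipped with probability $1/4$. A *distinguisher* for a set of secrets receives independent samples. It must accept with probability at least $2/3$ for each secret in the set, and with probability at most $1/3$ when the labels are independent fair bits. We use two standard assumptions.

- **LPN** (Blum et al., 1993). The secrets of weight at least two have no polynomial-time distinguisher. The best known running time is $2^{O(n/\log n)}$ (Blum et al., 2003).
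- **Sparse parities.** There is no exponent $b$ such that, for every fixed $K\ge2$, the secrets of weight $K$ have a distinguisher running in time $O(n^b)$. The best known exponents are linear in $K$ (Valiant, 2015; see also Chen et al., 2025).

**Theorem 3.** *Fix constants $b,\delta>0$. None of the following randomized forecasters exists.*

*(a) Under LPN, for $1<s<2$: one with total time $O((dT)^b)$ and expected regret $O(d^bT^{1-\delta})$ against $\mathcal F(s,8)$.*

*(b) Under the sparse-parity assumption, for any function $C$: one that, given any $L$, has total time $C(L)(dT)^b$ and expected regret $C(L)d^bT^{1-\delta}$ against $\mathcal F(2,L)$.*

*(c) Under LPN, for $s\ge2$: one that, given any $L$, has total time $O((dTL)^b)$ and expected regret $O((dL)^bT^{1-\delta})$ against $\mathcal F(s,L)$.*

Parts (a) and (b) show that Theorem 2 does not extend to $s\le2$. Part (c) shows that its constant cannot be polynomial in $L$. The links used in (c) have $C^s$ norm at most one, so the lower bound on the slope cannot be dropped either.

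**Limitations.** The forecaster does not output a weight vector or a link. Its rates are optimal in $d$ and $T$ for a fixed class, and we do not claim that the constants $e^{O(B\log B)}$ and $\exp(L^c)$ are optimal. At $s=2$, Theorem 3 leaves room for an algorithm whose polynomial exponent grows with $L$.

## Appendix A. Self-normalized bounds for defensive forecasting

### A.1 Setup

Let $\phi_t:=k((x_t,p_t),\cdot)\in\mathcal H$. The kernel takes values in $[0,1]$, so $\|\phi_t\|\le1$ and $\sup|h|\le\|h\|$ for all $h\in\mathcal H$. Define the linear map $M_t$ on $\mathcal H$ and the potential $\Phi_t$ by
$$M_th:=\sum_{i\le t}r_i\,h(x_i,p_i)\,u_i,\qquad\Phi_t:=\operatorname{tr}(M_t^*V_t^{-1}M_t)=\|V_t^{-1/2}M_t\|_{\mathrm{HS}}^2 .$$
We always have $|r_t|\le1$. By step 3, $r_t\le0$ if $p_t=p_+$ and $r_t\ge0$ if $p_t=p_-$. In each case of step 2, therefore,
$$r_tS_t(p_t)\le1/T. \tag{4}$$

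For the running time, suppose that $\|u\|\le U$ and that $u$ is $U$-Lipschitz in $p$, with $U\ge1$. The kernel is $1$-Lipschitz in $p$ and $\|V_{t-1}^{-1}\|\le1$, so $S_t$ is $2TU^2$-Lipschitz. Bisection starts from a sign change and thus needs $O(\log(TU))$ evaluations. If $u$ has $N$ coordinates, each evaluation and each rank-one update of $V_t^{-1}$ costs $O(N(N+T))$.

### A.2 The potential

**Lemma 1.** *We have $\Phi_T\le2+\log\det V_T$.*

*Proof.* Expanding $M_t=M_{t-1}+r_tu_t\phi_t^*$ gives
$$\Phi_t=\operatorname{tr}(M_{t-1}^*V_t^{-1}M_{t-1})+2r_t\,u_t^\top V_t^{-1}M_{t-1}\phi_t+r_t^2\|\phi_t\|^2\,u_t^\top V_t^{-1}u_t .$$
The first term is at most $\Phi_{t-1}$ because $V_t\succeq V_{t-1}$.

Let $b_t:=u_t^\top V_{t-1}^{-1}u_t\ge0$. The Sherman–Morrison formula gives $V_t^{-1}u_t=V_{t-1}^{-1}u_t/(1+b_t)$. The second term therefore equals $2r_tS_t(p_t)/(1+b_t)$, which is at most $2/T$ by (4). The third term is at most
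$$\frac{b_t}{1+b_t}\le\log(1+b_t)=\log\det V_t-\log\det V_{t-1}.$$
Summing over $t$ proves the claim. ∎

### A.3 From the potential to regret

**Lemma 2.** *Let $f$ take values in $I$, and write $\Delta=f(x)-p$. Suppose that a vector $\theta$, a function $h\in\mathcal H$ and numbers $\kappa\ge1$, $\eta\ge0$ satisfy, with $D=\langle\theta,u(x,p)\rangle$,*
$$|D|\le\kappa|\Delta|+\eta,\qquad|\Delta-D\,h(x,p)|\le\Delta^2/4+\eta$$
*for all $\|x\|\le1$ and $p\in I$. Then the regret against $f$ is at most*
$$4\kappa^2\|h\|^2(2+\log\det V_T)+\|\theta\|^2+(2\eta+\eta^2)T .$$

*Proof.* Write $\Delta_t,D_t$ for the values at $(x_t,p_t)$. If step 3 replaces the residual by zero, then $(y_t-p_t)\Delta_t\le0$ because $f(x_t)\in I$. So $(y_t-p_t)\Delta_t\le r_t\Delta_t$ in every round. By (1) and the second hypothesis, the regret is at most
$$\sum_t(2r_t\Delta_t-\Delta_t^2)\le2\,\theta^\top M_Th-\frac12\sum_t\Delta_t^2+2\eta T .$$
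By Cauchy–Schwarz and AM–GM,
$$2\,\theta^\top M_Th\le2\sqrt{\theta^\top V_T\theta}\,\sqrt{\Phi_T}\,\|h\|\le\frac{\theta^\top V_T\theta}{4\kappa^2}+4\kappa^2\|h\|^2\Phi_T .$$
By the first hypothesis,
$$\theta^\top V_T\theta=\|\theta\|^2+\sum_tD_t^2\le\|\theta\|^2+2\kappa^2\sum_t\Delta_t^2+2\eta^2T .$$
The terms in $\sum_t\Delta_t^2$ cancel, and Lemma 1 finishes the proof. ∎

### A.4 A bound on the determinant

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. By AM–GM on the eigenvalues, the block of $V_T$ belonging to $x$ has log-determinant at most $d\log(1+T/(d\,d_T))$. This equals $\rho$ if $d_T=d$. Otherwise it is at most $T/d_T\le4d_T\le6\rho$, since $\rho\ge d_T\log2$. Hence
$$\log\det V_T\le6\rho+\sum_j\log\big(1+T\sup_p\psi_j(p)^2\big), \tag{5}$$
where $j$ ranges over the coordinates of $\psi$. Bernoulli's inequality also gives $\rho\ge\log(1+T/d_T)\ge\frac12\log(1+T)$.

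## Appendix B. Some approximation lemmas

### B.1 The slope as a kernel function

Let $J=[-A,A]$ with $A\ge1$, and let $\sigma\in C^2(J)$ satisfy $\sigma'\ge1/\kappa$ with $\kappa\ge1$. Call a polynomial $Q$ *admissible* if
$$\Big|\int_z^a(a-\tau)\,(\sigma''-Q)(\tau)\,d\tau\Big|\le\frac{(\sigma(a)-\sigma(z))^2}4\qquad\text{for all }a,z\in J. \tag{6}$$
Since $|a-z|\le\kappa|\sigma(a)-\sigma(z)|$, every polynomial within $1/(2\kappa^2)$ of $\sigma''$ on $J$ is admissible.

**Lemma 3.** *Suppose that $I\subseteq\sigma(J)$, that $Q$ is admissible of degree at most $n$, and that $|\sigma'|,|\sigma''|,|Q|\le G$ on $J$. Let $g=\sigma^{-1}$. For every $\|w\|\le1$ there is $h\in\mathcal H$ with $\|h\|\le C^{n+1}AG\kappa$, for an absolute constant $C$, such that $\Delta=\sigma(\langle w,x\rangle)-p$ satisfies*
$$\big|\Delta-(\langle w,x\rangle-g(p))\,h(x,p)\big|\le\Delta^2/4\qquad(\|x\|\le1,\ p\in I).$$

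*Proof.* Define
$$q(a,z):=(a-z)\int_0^1(1-\tau)\,Q(z+\tau(a-z))\,d\tau,\qquad h(x,p):=\sigma'(g(p))+q(\langle w,x\rangle,g(p)).$$
Then $(a-z)q(a,z)=\int_z^a(a-\tau)Q(\tau)\,d\tau$. Taylor's formula and (6), at $a=\langle w,x\rangle$ and $z=g(p)$, give the error bound. It remains to bound the norm.

**Norms of products.** The space of the kernel $(1+\min\{p,p'\})/2$ on $[0,1]$ has squared norm $2(c(0)^2+\int_0^1c'^2)$. Since $1/(2-\tau)=\sum_i2^{-i-1}\tau^i$, the function $\langle w,x\rangle^i$ has squared norm at most $2^{i+1}$ for the kernel $1/(2-\langle x,x'\rangle)$. Suppose that $c$ is bounded by $c_0$ and $c_1$-Lipschitz on $I$, and extend it by constants to $[0,1]$. Since $k$ is the product of these two kernels,
$$\|c(p)\langle w,x\rangle^i\|\le2^{i/2+1}(c_0+c_1). \tag{7}$$

**Coefficients of $q$.** The polynomial $(a,b)\mapsto q(a,Ab)$ has degree at most $n+1$ and is bounded by $AG$ on $[-1,1]^2$. Its coefficients in the basis of products of Chebyshev polynomials $\mathsf T_i(a)\mathsf T_j(b)$ are thus at most $4AG$ in absolute value. By the three-term recurrence, the absolute values of the coefficients of $\mathsf T_i$ sum to at most $3^i$. Hence
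$$q(a,z)=\sum_{i,j\le n+1}q_{ij}\,a^i(z/A)^j,\qquad\sum_{i,j}|q_{ij}|\le9^{n+2}AG .$$

The function $(g/A)^j$ is bounded by $1$ and is $j\kappa$-Lipschitz. The function $\sigma'\circ g$ is bounded by $G$ and is $G\kappa$-Lipschitz. Applying (7) to each term of $h$ gives the claim. ∎

### B.2 The sigmoid

**Lemma 4.** *For $B\ge2$, the link $\sigma_B$ has an admissible polynomial $Q$ on $[-1,1]$ of degree $O(B\log B)$, with $|Q|\le B^2$.*

*Proof.* Let $\Lambda(b)=1/(1+e^{-b})$ and $\epsilon=1/(4(1+2B))$. We first construct a polynomial $Q_0$ of degree $O(B\log B)$ with
$$|\Lambda''(b)-Q_0(b)|\le\frac\epsilon{16}e^{-2|b|}\qquad(|b|\le B). \tag{8}$$
We use Hermite's interpolation formula, with a node polynomial modeled on the products of Ingham (1934).

**Step 1 (the node polynomial).** For odd $n$, let $F_n(v)=\pm\mathsf T_n(v)/(nv)$, with the sign chosen so that $F_n(0)=1$. Since $|\mathsf T_n(\sin\varphi)|=|\sin n\varphi|$, we have $|F_n(v)|\le\min\{1,1/(n|v|)\}$ on $[-1,1]$. Let $n_j$ be the least odd integer that is at least $2eB/j$, and put
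$$W(b):=(-1)^N\,\mathsf T_{2N}(b/B)\prod_{j=1}^{\lceil2B\rceil}F_{n_j}(b/B).$$
Its degree is $2N+O(B\log B)$. On $[-B,B]$ every factor has absolute value at most one, and those with $j\le2|b|$ have absolute value at most $1/e$. So $|W(b)|\le e^{1-2|b|}$ there.

Each factor is even, has only real roots and equals one at zero. It is therefore a product of terms $1-b^2/\tau^2$ with $\tau$ real. If $\operatorname{Re}\zeta^2=-1$, then $|1-\zeta^2/\tau^2|\ge1+1/\tau^2$, which is the value at $\zeta=\mathrm i$. For such $\zeta$,
$$|W(\zeta)|\ge|\mathsf T_{2N}(\mathrm i/B)|\ge\tfrac12(1+1/B)^{2N}\ge\tfrac12\,4^{N/B}.$$

**Step 2 (interpolation).** Let $\Gamma=\{\tau\pm\mathrm i\sqrt{1+\tau^2}:\tau\in\mathbb R\}$, on which $\operatorname{Re}\zeta^2=-1$. Orient it as the boundary of the region containing the real axis. The poles of $\Lambda''$ are the odd multiples of $\pi\mathrm i$, which lie outside the closure of this region. Moreover, $|\Lambda''(\zeta)|=O(e^{-|\operatorname{Re}\zeta|})$ for $|\operatorname{Re}\zeta|\ge1$. So Cauchy's formula for $\Lambda''$ holds on $\Gamma$, and $\int_\Gamma|\Lambda''||d\zeta|$ is a finite absolute constant. For real $b$, define
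$$Q_0(b):=\operatorname{Re}\frac1{2\pi\mathrm i}\int_\Gamma\Lambda''(\zeta)\,\frac{W(\zeta)-W(b)}{W(\zeta)(\zeta-b)}\,d\zeta .$$
This is a polynomial of degree less than that of $W$. Since $|\zeta-b|\ge1$ on $\Gamma$, for $|b|\le B$ we have
$$|\Lambda''(b)-Q_0(b)|\le\frac{|W(b)|}{2\pi}\int_\Gamma\frac{|\Lambda''(\zeta)|}{|W(\zeta)|}|d\zeta|=O\big(4^{-N/B}e^{-2|b|}\big).$$
A choice of $N=O(B\log B)$ gives (8).

**Step 3 (admissibility).** Let $\sigma=\sigma_B$ and $Q(a)=B^2Q_0(Ba)$. Since $|\Lambda''|\le1/4$, we have $|Q|\le B^2$. Since $\Lambda'(b)\ge e^{-|b|}/4$, (8) gives $|\sigma''-Q|\le\epsilon\,\sigma'^2$.

Fix $a,z\in[-1,1]$. Put $\Delta=\sigma(a)-\sigma(z)$, and let $\mu$ be the maximum of $\sigma'$ between $a$ and $z$. The left side of (6) is at most $\epsilon\,\mu|a-z|\,|\Delta|$. Because $|(\log\sigma')'|\le B$,
$$|\Delta|\ge\mu\int_0^{|a-z|}e^{-B\tau}d\tau\ge\frac{\mu|a-z|}{1+B|a-z|}\ge\frac{\mu|a-z|}{1+2B}.$$
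The left side of (6) is therefore at most $\epsilon(1+2B)\Delta^2=\Delta^2/4$. ∎

## Appendix C. Proofs of the main results

### C.1 Proof of Theorem 1

A link maps an interval of length two into $[0,1]$, so $\kappa\ge2$. By the Weierstrass theorem, there is an admissible polynomial on $[-1,1]$ that depends only on $\sigma$. Fix $\|w\|\le1$, take $h$ from Lemma 3 with $A=1$, and let $\theta=(\sqrt{d_T}\,w,-1)$. Then $D=\langle w,x\rangle-\sigma^{-1}(p)$, and Lemma 2 applies with $\eta=0$.

We have $\|\theta\|^2\le d_T+1=O(\rho)$, and (5) gives $\log\det V_T\le8\rho$. The regret is thus $O((1+\kappa^2\|h\|^2)\rho)$, where $\|h\|$ is bounded in terms of $\sigma$ alone.

For $\sigma_B$, use Lemma 4 with $G=B^2$ and $\kappa=4e^B$. Lemma 3 then gives $\kappa\|h\|\le e^{O(B\log B)}$. The running time follows from Appendix A.1 with $N=d+1$ and $U=\kappa$. ∎

### C.2 Proof of Theorem 2

Fix $\|w\|\le1$ and a link $\sigma$ with $\|\sigma\|_{C^s}\le L$ and $\sigma'\ge1/L$. Below, $P$ denotes a quantity bounded by $L^{c}$ for some $c=c(s)$. It may change from line to line.

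We use two theorems of Jackson (DeVore and Lorentz, 1993, Chapter 7), each valid for all $n\ge1$.

- A function on $[-A,A]$ with modulus of continuity $\omega$ is uniformly within $O(\omega(A/n))$ of a polynomial of degree at most $n$.
- A $2\pi$-periodic function with $C^s$ norm $G$ is uniformly within $O_s(Gn^{-s})$ of a trigonometric polynomial of degree less than $n$.

**Step 1 (extending the link).** Continue $\sigma$ beyond $\pm1$ by its Taylor polynomials of degree $\lceil s\rceil-1$. On $[-2,2]$, the result $\sigma_0$ has $C^s$ norm $O(L)$ and $|\sigma_0''|\le3L$. Hence $\sigma_0'\ge1/(2L)$ within distance $1/(6L^2)$ of $[-1,1]$.

Let $\chi:\mathbb R\to[0,1]$ be a smooth cutoff that is supported in this neighborhood, equals one on $[-1,1]$, and has $C^s$ norm at most $P$. Extend $\sigma$ to $\mathbb R$ by setting $\sigma':=\chi\sigma_0'+1-\chi$. Then $\sigma'\ge1/\kappa$ with $\kappa=2L$, and $\|\sigma'\|_{C^{s-1}}\le P$.

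The inverse $g=\sigma^{-1}$ maps $[-\pi,\pi]$ into $J=[-9L,9L]$. Repeated differentiation of $g'=1/(\sigma'\circ g)$ shows that its $C^s$ norm on $[-\pi,\pi]$ is at most $P$.

**Step 2 (the kernel factor).** The function $\sigma''$ is Hölder with exponent $\min\{s-2,1\}>0$ and constant $P$. This is where $s>2$ is essential. Jackson's first theorem gives a polynomial of degree at most $P$ within $1/(2\kappa^2)$ of $\sigma''$ on $J$. Lemma 3 then gives $h$ with $\|h\|\le e^P$.

**Step 3 (the linear factor).** Multiply $g$ by a fixed smooth cutoff that equals one on $[0,1]$ and is supported in $(-\pi,\pi)$. Let $\alpha_0+\sum_{j\ge1}(\alpha_j\cos jp+\beta_j\sin jp)$ be the Fourier series of the product. Partial sums are best approximations in $L^2$, so Jackson's second theorem gives
$$|\alpha_0|\le P,\qquad\sum_{j\ge n}(\alpha_j^2+\beta_j^2)\le Pn^{-2s}\quad(n\ge1). \tag{9}$$
Cauchy–Schwarz on dyadic blocks yields $\sum_{j>T}(|\alpha_j|+|\beta_j|)\le PT^{1/2-s}\le P/T$. Let
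$$\theta=\big(\sqrt{d_T}\,w,\ -\alpha_0,\ (-\alpha_j/\sqrt{v_j},\,-\beta_j/\sqrt{v_j})_{j\le T}\big).$$
Then $\langle\theta,u(x,p)\rangle$ is within $P/T$ of $\langle w,x\rangle-g(p)$ for $p\in[0,1]$. Since $\sup|h|\le\|h\|$, the hypotheses of Lemma 2 hold with $\eta=P(1+\|h\|)/T$.

To bound $\|\theta\|$, apply (9) to each block $2^l\le j<2^{l+1}$ and write $\lambda_l=2^{l+1}/m$. The weights $v_j$ are decreasing and $T=m^{2s+1}$, so
$$\sum_{j\le T}\frac{\alpha_j^2+\beta_j^2}{v_j}\le P\sum_{l\ge0}2^{-2sl}\,T\min\{\lambda_l^{2s+1},\lambda_l^2\}\le Pm\sum_{l\ge0}\min\{\lambda_l,\lambda_l^{2-2s}\}\le Pm .$$
Hence $\|\theta\|^2\le d_T+Pm$.

**Step 4 (the determinant).** We have $\sum_{j\le m}\log(m/j)\le m$ and $\sum_{j>m}(m/j)^2\le2m$. Therefore
$$\sum_{j\le T}\log(1+Tv_j)\le m\log2+(2s+1)m+2m,$$
and (5) gives $\log\det V_T=O_s(\rho+m)$.

**Step 5 (assembling).** Lemma 2 bounds the regret against $\sigma(\langle w,\cdot\rangle)$ by $e^P(\rho+m)$, uniformly over the class. Since $v_j\le1$, Appendix A.1 applies with $N=d+2T+1$ and $U^2=2+T^3$, which gives the running time. ∎

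### C.3 Proof of Proposition 1

We use the van Trees inequality (Gill and Levit, 1995). Suppose that a scalar parameter has a smooth prior density that vanishes at the ends of its support and has Fisher information $\mathcal I_0$. If the data have Fisher information at most $\mathcal I$, then every estimator has mean squared error at least $1/(\mathcal I+\mathcal I_0)$.

Suppose that there are $n\le T$ inputs at which the class realizes the values $q_j+\gamma\vartheta_j$, $j\le n$, for every $\vartheta\in[-1,1]^n$. Suppose also that all these values lie in $[\omega,1-\omega]$, with $0<\omega\le1/8$. Draw the $\vartheta_j$ independently from the density $\cos^2(\pi\vartheta/2)$, and let $f$ be the corresponding function. Present each input $\lfloor T/n\rfloor$ times, fill any remaining rounds arbitrarily, and draw Bernoulli labels with mean $f(x_t)$.

The expected regret is at least $\sum_t\mathbb E(p_t-f(x_t))^2$. Each label has Fisher information at most $2/\omega$ about its mean, and the prior on that mean has information $\pi^2/\gamma^2\le2/(\omega\gamma^2)$. Labels at other inputs are independent of it. The expected regret is thus at least
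$$\frac{\omega n}2\sum_{i=0}^{\lfloor T/n\rfloor-1}\frac1{i+\gamma^{-2}}\ge\frac{\omega n}2\log\Big(1+\frac{T\gamma^2}{2n}\Big). \tag{10}$$

For $\mathcal F_\sigma$, take the first $n=d_T$ basis vectors, $q_j=\sigma(0)$ and $\gamma=c/\sqrt n$. Here $c\in(0,1/\kappa]$ is chosen so that $\sigma(0)\pm c\in(0,1)$. The weights $w_j=\sigma^{-1}(q_j+\gamma\vartheta_j)$ satisfy $|w_j|\le1/\sqrt n$, and (10) is $\Omega_\sigma(\rho)$.

The class $\mathcal F(s,8)$ contains $\mathcal F_\sigma$ for $\sigma(a)=1/2+a/4$, which gives the term $\rho$. For the other term, let $n=\lfloor T^{1/(2s+1)}\rfloor$ and $w=e_1$, and use the inputs $a_je_1$ with $a_j=(j-\frac12)/n$. Fix a smooth bump $\varphi$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$, and take
$$\sigma(a)=\frac12+\frac a4+\gamma\sum_j\vartheta_j\,\varphi(n(a-a_j)),\qquad\gamma=c\,n^{-s}.$$
For small $c=c(s)$, the perturbation has $C^s$ norm at most $1/8$. These links then belong to the class and take values in $[1/8,7/8]$. Since $T\gamma^2/n\ge c^2$, (10) is $\Omega_s(n)$. The larger of the two lower bounds is at least half their sum. ∎

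### C.4 Proof of Corollary 1

Run Algorithm 1 on the sample. Let $p_t(x)$ be the forecast it would make in round $t$ on input $x$, and let $\bar p=\frac1T\sum_tp_t$. The function $p_t$ depends only on the first $t-1$ samples. By convexity, $T\,\mathbb E(\bar p(X)-Y)^2$ is therefore at most the expected total loss of the algorithm. For each $f$ in the class, that loss is at most $T\,\mathbb E(f(X)-Y)^2$ plus the regret bound. The sample sizes follow from $\rho\le\min\{\sqrt T,d\log(1+T/d)\}$. ∎

### C.5 Proof of Theorem 3

We hide a parity in a small periodic perturbation of a linear link. Periodic links are a known source of cryptographic hardness (Song et al., 2021). The point here is that the perturbation can outweigh the cost of the linear part.

**Step 1 (the link).** Let the secret $\varsigma$ have weight between $2$ and $K$. For an integer $N\ge n$, put
$$d=n,\qquad x=\xi/N,\qquad w=\varsigma/n,\qquad R=\pi nN,\qquad\gamma=R^{-s}/8 .$$
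Then $\|x\|,\|w\|\le1$. The index $a=\langle w,x\rangle$ lies in $[0,\pi K/R]$, and $\cos(Ra)=(-1)^{\langle\xi,\varsigma\rangle}$. Suppose that $L\ge8$ satisfies
$$16\pi K\,R^{s/2-1}\le L\le8R^{s-1}, \tag{11}$$
and define
$$\sigma(a):=\frac12+\frac{2a}L-\gamma\cos(Ra).$$
This link takes values in $[1/8,7/8]$. The second inequality in (11) gives $\gamma R\le1/L$, so $1/L\le\sigma'\le3/L$. The derivatives of orders $2,\dots,\lceil s\rceil-1$ and the Hölder seminorm are at most $2\gamma R^s\le1$. Hence $\|\sigma\|_{C^s}\le1$, and $f=\sigma(\langle w,\cdot\rangle)$ belongs to $\mathcal F(s,L)$.

**Step 2 (its advantage).** We have $\mathbb E[y-\frac12\mid\xi]=-\frac14\cos(Ra)$. A parity of at least two bits is uncorrelated with every affine function of $\xi$, so $\mathbb E[a\cos(Ra)]=0$. It follows that
$$\frac14-\mathbb E(f(x)-y)^2=\frac\gamma2-\gamma^2-\frac{4\,\mathbb Ea^2}{L^2}\ge\frac\gamma4 .$$
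Here we used $\gamma\le1/8$ and $4\pi^2K^2/(L^2R^2)\le\gamma/8$, which is the first inequality in (11).

**Step 3 (the distinguisher).** Choose $T$ so that the assumed regret bound is at most $\gamma T/8$, and run the forecaster on $T$ samples. For parity samples, its expected average loss is at most $1/4-\gamma/8$. For independent fair labels, it is at least $1/4$. Repeat $O(\gamma^{-2})$ times with fresh samples, and accept if the overall average loss is below $1/4-\gamma/16$. By Hoeffding's inequality, this is a distinguisher.

**Step 4 (the parameters).** It remains to satisfy (11).

- For (a), take $K=n$ and $L=8$. Since $s<2$, some $N=\mathrm{poly}(n)$ gives $R^{1-s/2}\ge2\pi n$.
- For (b), fix $K$ and take $L=\lceil16\pi K\rceil$ and $N=n$. Then (11) holds for all large $n$.
- For (c), take $K=N=n\ge2$ and $L=8R^{s-1}=\mathrm{poly}(n)$. Then (11) holds because $R^{s/2}\ge2\pi n$. The classes increase with $L$, so we may give the forecaster $\lceil L\rceil$.

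In (a) and (c), $1/\gamma$, $T$ and the total running time are polynomial in $n$, which contradicts LPN. In (b), the running time is a function of $K$ times a power of $n$ that depends only on $b$ and $\delta$, which contradicts the sparse-parity assumption. ∎
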